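\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Delay-Optimal Polling for a Decentralized MAC: Several Minislots, Unequal Rates, and the Cost of Exhaustive Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ collocated nodes with Bernoulli arrivals that share a slotted channel by polling, without contention, and learn about one another's queues by listening. For equal arrival rates and one polling minislot, Mohan, Chattopadhyay, Vatsa and Kumar identified Stochastically Largest Queue (SLQ) as the delay optimal greedy and exhaustive policy. We determine the minimum mean backlog, up to $o(N)$, for any fixed number $T_p$ of polling minislots and for unequal rates, provided each rate is $O(1/N)$ and the load $\rho$ is bounded away from one. We do this both over all policies and over the greedy and exhaustive ones. Each minimum is given by a single-node problem with one price per minislot, and is approached by distributed policies.

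For equal rates and $N\to\infty$, we solve this problem explicitly for every $T_p\ge2$. We show that SLQ is asymptotically optimal among all policies if and only if $T_p=1$ and $\rho\le\rho_c\approx0.8533$. In particular, the earlier reduction to exhaustive service fails. If $\rho\to1$ after $N\to\infty$, the backlog per node under SLQ is at least of order $\ln\frac1{1-\rho}$. The optimum is $\log^*\frac1{1-\rho}+O(1)$ with one minislot, and at most $1/2$ with two or more.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} nodes in the Internet of Things often have to deliver packets quickly over a shared channel, with no central scheduler and few control messages. Hybrid medium access control (MAC) protocols such as ZMAC \cite{zmac} use short sensing intervals, called minislots, to pass an unused slot to another node. The scheduling problem is to decide which nodes are offered the slot, and in what order.

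Mohan, Chattopadhyay, Vatsa and Kumar \cite{mcvk} gave this problem a precise form and based their protocol QZMAC on it (see \cite{impl} for an implementation). Their analysis has two steps. The first \cite[Prop.~1]{mcvk} asserts that one may restrict attention to greedy and exhaustive policies. The second, their main theorem \cite[Thm.~2]{mcvk}, states that among these it is optimal to switch to the queue that has gone unserved the longest. This is the SLQ policy. The theorem assumes equal arrival rates and $T_p=1$ polling minislot. The authors describe general $T_p$ as a hard problem and leave it open. For unequal rates they prove stability only. We know of no later optimality result for this model.

In classical polling systems, switching times do not depend on whether the next queue is empty. There, exhaustive service minimizes the unfinished work \cite{lsb}, and Liu, Nain and Towsley \cite{lnt} proved the optimality of SLQ switching in symmetric systems. Asymptotically optimal policies with large switching times are studied in \cite{hdp}. The present model differs in that time is lost only when the polled queues are empty. This difference turns out to change the optimal policy.

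Our method draws on the theory of restless bandits. Replacing hard constraints by time averages is due to Whittle \cite{whittle}, and steering a system by independent simulated copies of its components is the idea of Hong, Xie, Chen and Wang \cite{ftva}. Asymptotic optimality is now known for broad classes of weakly coupled Markov decision processes \cite{ga,zhw,hzxcw}. Those results concern finite-state components and budgets that grow with their number. Here the budget is one packet per slot, each node evolves on a time scale of $N$ slots, queues are unbounded, and the resources that a poll uses are known only after it is made. We therefore give direct proofs.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item We prove a lower bound on the mean backlog for every $N$, every $T_p$ and all stable rate vectors with rates at most $1/2$. When the rates are $O(1/N)$ and the load is bounded away from one, distributed policies attain it up to $o(N)$ (Thm.~\ref{thm:main}). This removes both the equal-rate and the $T_p=1$ assumptions of \cite[Thm.~2]{mcvk}, in the many-node limit. The result holds with and without the restriction to exhaustive service.
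\item For equal rates we compute the limiting optimum explicitly for all $T_p\ge2$ and all loads (Thm.~\ref{thm:explicit}).
\item For equal rates we determine exactly when SLQ is asymptotically optimal (Thm.~\ref{thm:slq}). It follows that \cite[Prop.~1]{mcvk} is false (Cor.~\ref{cor:false}).
\item For equal rates, with $N\to\infty$ first, we find the heavy traffic growth of the optimum in both policy classes (Thm.~\ref{thm:heavy}). For every $T_p$, SLQ is worse than optimal by an unbounded factor.
\end{itemize}

\section{Slot Structure and System Processes}\label{sec:model}
We use the model of \cite{mcvk} with no contention minislots, and write $K=T_p$. In slot $t=0,1,\dots$, Node~$i$ receives $A_i(t)$ packets. These variables are independent, and $A_i(t)$ is Bernoulli$(\lambda_i)$ with $\lambda_i>0$. The backlogs satisfy
\[
Q_i(0)=A_i(0),\qquad Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t+1),
\]
where $D_i(t)$ indicates a transmission. Let $Q=\sum_iQ_i$, $\rho=\sum_i\lambda_i<1$ and $\lmax=\max_i\lambda_i$.

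\textbf{Polling.} One node is the \emph{incumbent}, and the scheduler knows its current backlog. In each slot the scheduler does one of two things.
\begin{itemize}[leftmargin=*]
\item It lets a nonempty incumbent transmit. We call this \emph{position} $0$.
\item It fills positions $1,\dots,K$ with a list of nodes, leaving some positions blank if it wishes. The nodes are polled in order until one is nonempty. That node transmits a packet, whose header shows its backlog. The last node polled, if any, becomes the incumbent.
\end{itemize}
A slot without a transmission is \emph{wasted}. Let $\Pi$ be the set of all policies, possibly randomized, that use these observations. Let $\Pi^e\subset\Pi$ consist of the \emph{greedy and exhaustive} policies, under which a nonempty incumbent always transmits. A policy is \emph{distributed} if it uses only the rates, overheard headers and silences, and a shared random seed, while a node that is offered the slot checks its own queue.

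For $K=1$ this is the scheduling problem of \cite{mcvk}.\footnote{The action set of \cite{mcvk} also allows the server to switch to a queue and idle there. This gains nothing. Poll that queue instead, and continue according to the backlogs that the original policy would have had. These can be computed from the observations, and the true backlogs are never larger. The replacement preserves greedy and exhaustive service.} The \emph{age} of a node is the number of slots since it was last seen empty. SLQ is the policy in $\Pi^e$ that lists the $K$ oldest nodes, oldest first.

\textbf{Cost.} Put
\[
J_n(\pi)=\frac1n\sum_{t<n}\E^\pi Q(t),\qquad J(\pi)=\limsup_{n\to\infty}J_n(\pi).
\]
As in \cite{mcvk}, Little's law identifies the mean delay with $J/\rho$.

\textbf{Occupancy.} A node \emph{occupies} position $j\in\{1,\dots,K\}$ in a slot if it is polled in position $j$ and is empty, or if it transmits from a position $l\le j$. In every slot, each position is occupied by at most one node. We shall see that these $K$ constraints matter, asymptotically, only through their time averages.

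\section{Delay Optimal Scheduling with Many Nodes}
We first study one node that pays for the positions it occupies. We then show that the best choice of prices gives the optimal cost of the network.

\subsection{Problem 1: A Single Node with Priced Minislots}
Consider an initially empty queue with unit rate Poisson arrivals. A \emph{plan} of deterministic length $\tau$ polls it at times $0\le s_1\le s_2\le\cdots$. The time and the position $j\in\{1,\dots,K\}$ of each poll are chosen from the outcomes of earlier polls and independent randomness. A poll reveals the backlog and removes one packet, if there is one. It occupies position $j$ if it finds the queue empty, and positions $j,\dots,K$ otherwise. The last poll takes place at time $\tau$ and must leave the queue empty. The expected number of polls must be finite.

The interval between a poll and the previous one (or time $0$) is a \emph{gap}, and may have length zero. A gap of length $x$ that starts with $r$ packets has expected holding cost $rx+x^2/2$. To \emph{clear} the queue is to poll it, and to keep polling at the same instant until it is empty. Clearing uses position $1$ unless we say otherwise. A plan is \emph{exhaustive} if every poll that leaves a packet is followed at once by a poll in position $1$. Such a run of polls is a \emph{visit}.

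For a plan $p$, let $c(p)$ be its expected holding cost per unit time, and $u_j(p)$ the expected number of polls occupying position $j$ per unit time. For prices $\gamma\in\mathbb R_+^K$, with $|\gamma|=\sum_j\gamma_j$, define
\begin{equation}\label{eq:L}
\Phi(\gamma)=\inf_p\{c(p)+\gamma\cdot u(p)\},\qquad
L(\boldsymbol\lambda)=\max_{\gamma\ge0}\Big\{\sum_{i=1}^N\Phi(\lambda_i\gamma)-|\gamma|\Big\}.
\end{equation}
Define $\Phi^e$ and $L^e$ in the same way, using exhaustive plans only. A superscript $\circ$ means that a statement holds for both classes. The function $\Phi^\circ$ is nonnegative, nondecreasing and concave, and does not depend on $N$.

\begin{lem}\label{lem:dual}
Let $\omega_m\ge0$ and $a_m>0$ be finitely many numbers, with $\Omega=\sum_m\omega_m$ and $a=\sum_m\omega_ma_m<1$. Then
\[
\max_{\gamma\ge0}\Big\{\sum_m\omega_m\Phi^\circ(a_m\gamma)-|\gamma|\Big\}
=\inf\Big\{\sum_m\omega_mc(p_m):\ \sum_m\omega_ma_mu_j(p_m)<1\ \text{for all }j\Big\},
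\]
where the $p_m$ range over plans of the given class. The infimum is unchanged if we allow equality in the constraints and limits of the vectors $(c,u)$. The value is at most $\Omega/(1-a)$, and every maximizer has $|\gamma|\le2\Omega/(1-a)^2$.
\end{lem}
\begin{proof}
Plans can be concatenated, so the closure of the set of vectors $(c(p),u(p))$ is convex. The plan that waits for time $x$ and clears has $c=x/2$ and $u_j\le1+1/x$. Hence
\begin{equation}\label{eq:simple}
\Phi^\circ(\gamma)\le x/2+|\gamma|(1+1/x)\qquad(x>0).
\end{equation}
For $x=2/(1-a)$ this plan satisfies the constraints strictly, and Lagrange duality under Slater's condition gives the identity. Mixing with this plan gives the second assertion. By \eqref{eq:simple}, the maximand is at most $\Omega/(1-a)-|\gamma|(1-a)/2$. It is upper semicontinuous, and nonnegative at $\gamma=0$. The remaining assertions follow.
\end{proof}

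The single-node problem is always explicit for exhaustive plans. For general plans it is explicit when the prices are moderate. Put $G_j=\sum_{l=j}^{K-1}\gamma_l$, so that $G_K=0$, and
\begin{equation}\label{eq:theta}
\theta(\gamma)=\min_{1\le j\le K}\ \inf_{x>0}\Big\{\frac x2+\frac{\gamma_je^{-x}+G_j(1-e^{-x})}{x}\Big\}.
\end{equation}

\begin{prop}\label{prop:node}
(a) For all $\gamma$,
\[
\Phi^e(\gamma)=|\gamma|+\min_{j}\inf_{x>0}\Big\{\frac x2+\frac{\gamma_je^{-x}-(1-e^{-x})\sum_{l<j}\gamma_l}{x}\Big\}.
\]
(b) If $\theta(\gamma)\le1$, then $\Phi(\gamma)=\gamma_K+\theta(\gamma)$. Moreover, every plan then satisfies
\begin{equation}\label{eq:slack}
c(p)+\gamma\cdot u(p)\ge\gamma_K+\theta(\gamma)+G_1\,\nu(p),
\end{equation}
where $\nu(p)$ is the rate of polls in position $1$ whose gap starts with a nonempty queue.
\end{prop}
\begin{proof}
(a) Consider a visit that begins in position $j$ after a gap $x$. Each packet pays $|\gamma|$, except that the first saves $\sum_{l<j}\gamma_l$. An empty poll pays $\gamma_j$. So the displayed expression is the least expected cost per unit time of a gap and its visit. An exhaustive plan is a sequence of these, and a single one is a plan.

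(b) Every packet pays $\gamma_K$, and packets arrive at rate one. Set this payment aside. A gap of length $x$ that starts empty costs at least $\theta(\gamma)x$ in expectation, together with its closing poll. A gap that starts nonempty has holding cost at least $x\ge\theta(\gamma)x$, and its closing poll in position $j$ pays $G_j$. Summing gives \eqref{eq:slack}. The value in \eqref{eq:theta} is approached by waiting for time $x$, polling in position $j$, and clearing any remaining packets in position $K$.
\end{proof}

\subsection{Problem 2: The Network}
The following is our main result.

\begin{thm}\label{thm:main}
Fix $K\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $N$ and every $\boldsymbol\lambda$ with $\rho<1$ and $\lmax\le1/2$,
\[
\inf_{\pi\in\Pi^\circ}J(\pi)\ \ge\ \liminf_{n\to\infty}\inf_{\pi\in\Pi^\circ}J_n(\pi)\ \ge\ L^\circ(\boldsymbol\lambda)-\frac12-\frac{9N\lmax}{(1-\rho)^2}.
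\]
\item For all $b<\infty$, $\bar\rho<1$ and $\zeta>0$ there is an $N_0$ with the following property. If $N\ge N_0$, $\lmax\le b/N$ and $\rho\le\bar\rho$, then some distributed policy $\pi\in\Pi^\circ$ has
\[
J(\pi)\le L^\circ(\boldsymbol\lambda)+\zeta N.
\]
\end{enumerate}
\end{thm}

Part (a) is proved in Sec.~\ref{app:lower}, by extracting a plan for each node from an arbitrary policy. The policy for part (b) is described in Sec.~\ref{sec:protocol} and analyzed in Sec.~\ref{app:upper}.

\begin{rem}
The errors are of smaller order than $L^\circ$ when $\rho$ is bounded below. Indeed, a plan with poll rate $f$ has $c\ge1/(2f)$, and every poll occupies some position. Lemma~\ref{lem:dual} and Cauchy--Schwarz give $L^\circ\ge(\sum_i\sqrt{\lambda_i})^2/(2K)\ge\rho^2N/(2Kb)$.
\end{rem}

\textbf{Implication for a distributed scheduler.} The nodes need to agree on $K$ prices, after which each solves its own problem. Under exhaustive service, Prop.~\ref{prop:node}(a) says that periodic polling in a fixed position solves that problem. For example, when $K=1$ we get $L^e=\sum_ix_i/2$, where the expected backlog $x_i$ of Node~$i$ at its polls and the price $\gamma$ solve
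\[
\frac{x_i^2e^{x_i}}{2(1+x_i)}=\lambda_i\gamma,\qquad \sum_i\lambda_i\frac{e^{-x_i}}{x_i}=1-\rho .
\]
The threshold $x_i$ increases with $\lambda_i$. The Longest Expected Queue rule of \cite{mcvk} instead compares the expected backlogs of all nodes on the same scale.

\subsection{Equal Arrival Rates: The Explicit Optimum}
Now let $\lambda_i=\rho/N$, and put $\eps=(1-\rho)/\rho$. By Thm.~\ref{thm:main} and Lemma~\ref{lem:dual}, the limit
\begin{equation}\label{eq:w}
w_K^\circ(\rho):=\lim_{N\to\infty}\frac1N\inf_{\pi\in\Pi^\circ}J(\pi)
=\max_{\gamma\ge0}\Big\{\Phi^\circ(\gamma)-\frac{|\gamma|}\rho\Big\}
=\inf\{c(p):u_j(p)\le1+\eps\ \text{for all }j\}
\end{equation}
exists. Let
\[
\rho_c=\frac{\sqrt2\,e^{\sqrt2}}{1+\sqrt2\,e^{\sqrt2}}\approx0.8533 .
\]
Given $\theta\in(0,1]$, set $G_K=0$ and $x_K=\theta-1+\sqrt{1+\theta^2}$. For $j=K-1,\dots,1$, define
\begin{equation}\label{eq:rec}
G_j=\max_{x\ge0}\{\theta x-x^2/2+G_{j+1}e^{-x}\},
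\end{equation}
and let $x_j$ be the maximizer. Put $P_j=\exp(-\sum_{l<j}x_l)$.

\begin{thm}\label{thm:explicit}
Suppose that $K\ge2$ and $\rho\in(0,1)$, or that $K=1$ and $\rho\in(0,\rho_c]$. Then the equation
\begin{equation}\label{eq:norm}
\sum_{j<K}P_jx_j+(1-\rho)x_Ke^{x_K}=\rho
\end{equation}
has a solution $\theta\in(0,1]$, and for any such solution
\[
w_K(\rho)=\frac1{2\rho}\Big[\sum_{j<K}P_jx_j^2+(1-\rho)x_K^2e^{x_K}\Big].
\]
For $K\ge2$ we also have $w_K(\rho)\le\rho/2$ and $w_K(\rho)<w_K^e(\rho)$.
\end{thm}

The proof is in Sec.~\ref{app:explicit}. The optimal plans poll in position $j$ when the expected backlog reaches $x_j$, and send the remaining packets from position $K$. A node known to be nonempty thus sits at the end of the list. It prevents the slot from being wasted, while the earlier positions probe other nodes.

\subsection{When Is SLQ Optimal?}
Let $x(\rho)$ be the solution of $xe^x=1/\eps$. We call SLQ \emph{asymptotically optimal} if $J(\mathrm{SLQ})/N\to w_K(\rho)$ as $N\to\infty$.

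\begin{thm}\label{thm:slq}
Let the rates be equal and $\rho\in(0,1)$. For $K=1$, we have $J(\mathrm{SLQ})/N\to w_1^e(\rho)=x(\rho)/2$, and $w_1(\rho)<w_1^e(\rho)$ if and only if $\rho>\rho_c$. Consequently, SLQ is asymptotically optimal if and only if $K=1$ and $\rho\le\rho_c$.
\end{thm}

The proof is in Sec.~\ref{app:slq}. Above $\rho_c$ it pays to leave a packet behind. The packet has to be held, but it guarantees that the next poll of its node succeeds.

\begin{cor}\label{cor:false}
Let $K=1$, let the rates be equal, and fix $\rho\in(\rho_c,1)$. For all large $N$ there is a deterministic $\pi\in\Pi$ such that no $\xi\in\Pi^e$ satisfies $Q^\xi(t)\le_{st}Q^\pi(t)$ for all $t$.
\end{cor}
\begin{proof}
By Thms.~\ref{thm:main} and \ref{thm:slq}, for large $N$ and then large $n$, some policy has $J_n<\inf_{\Pi^e}J_n$. Minimizing $J_n$ is a finite Markov decision problem. Its state consists of the incumbent and, for each node, the last known backlog and the time since it was known. So a deterministic function $\pi$ of time and this state does at least as well. Stochastic domination would give $J_n(\xi)\le J_n(\pi)$, a contradiction.
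\end{proof}

\begin{rem}
The corollary contradicts \cite[Prop.~1]{mcvk}. The coupling used there sends a leftover packet early and then imitates $\pi$ one slot late. When $\pi$ returns for that packet, its poll cannot fail. The imitator's poll can, and the imitator is then still one slot behind. Optimality of SLQ \emph{within} $\Pi^e$ for $K=1$ is not contradicted, and Thm.~\ref{thm:slq} confirms it to first order.
\end{rem}

\subsection{Heavy Traffic}
Let $t_0=1$ and $t_{k+1}=e^{t_k}$, and put $\log^*z=\min\{k\ge0:t_k\ge z\}$. Write $\ln_k$ for the $k$-fold iterated logarithm.

\begin{thm}\label{thm:heavy}
Let the rates be equal, and fix $K$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\rho\in(0,1)$, $\ |w_1(\rho)-\log^*(1/\eps)|\le7$.
\item As $\rho\to1$, $\ w_1^e(\rho)\sim\frac12\ln(1/\eps)$, and $w_K^e(\rho)\sim\ln_K(1/\eps)$ for $K\ge2$.
\item As $\rho\to1$, $\ \liminf_{N\to\infty}J(\mathrm{SLQ})/N\ge(1-o(1))\ln(1/\eps)/(8K^2)$.
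\end{enumerate}
\end{thm}

The proof is in Sec.~\ref{app:heavy}. Parts (b) and (c) show that \cite[Thm.~2]{mcvk} does not extend to $T_p\ge2$, even within $\Pi^e$. Part (a) is attained by keeping a reserve of packets, and waiting much longer between polls as the reserve runs down. Keeping a buffer away from empty to avoid wasted capacity is a known device in other settings; see \cite{neely}.

\section{Protocol Design}\label{sec:protocol}
We now describe the policy used for Thm.~\ref{thm:main}(b). It has a parameter $\delta>0$ and integer parameters $T,R,H,B,\ell$, which are chosen in Sec.~\ref{app:upper}. Put $\kappa=2/(1-\bar\rho)$ and $\mu_i=-\ln(1-\lambda_i)$.

Round each $N\mu_i$ up to a multiple of $\delta$. This gives \emph{classes} $m=1,\dots,M$, with rounded values $a_m$ and sizes $N_m$. Class $m$ is given a plan $p_m$ of length $a_mT$. Place the nodes of each class at equally spaced points of a circle, and let $\sigma(i)\in\{1,\dots,N\}$ be the resulting rank of Node~$i$. An arc forming a fraction $\alpha$ of the circle contains $\alpha N_m\pm1$ nodes of class $m$. Hence any $k$ cyclically consecutive nodes include at most $kN_m/N+M+1$ of class $m$.

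The policy runs in \emph{epochs}. When an epoch starts, every node has been seen empty within the last $\kappa N$ slots. We measure time from that start. Steps 1--4 form the \emph{active phase}.

\begin{enumerate}[leftmargin=*]
\item \textbf{Virtual nodes.} Represent $A_i(t)$ as the indicator that a Poisson process of rate $\mu_i$ has a point in $(t-1,t]$. Its points since Node~$i$ was last seen empty are the \emph{real points}. The scheduler generates independent \emph{phantom points}, which bring the total rate to $a_m/N$ at all times. Let
\[
s_{i,n}=T\sigma(i)+n(TN+B\ell),\qquad n=0,\dots,H.
\]
Period $n\ge1$ consists of the $TN$ slots ending at $s_{i,n}$, and period $0$ of the $(T+\kappa)N$ slots ending at $s_{i,0}$. In period $n$ the virtual node runs $p_m$ on these points, with time rescaled, with probability $\min(n/R,1)$. Otherwise it only clears its queue at $s_{i,n}$. It removes real points before phantoms, and ignores points between periods.
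\item \textbf{Requests.} For the class $\Pi$, each virtual poll is a \emph{request}. For $\Pi^e$, each visit is one. Time is cut into \emph{frames} of $\ell$ slots. Suppose that the first poll of a request is the $k$th poll of its period, with $k\le B$, and falls in frame $f$. The request is then assigned to frame $f+k$, in the position of that poll. A node has at most one request in any frame.
\item \textbf{Frames.} In each slot, position $j$ of the list holds the first unexecuted request of the frame for position $j$, if there is one. A request is executed when its node is polled. For $\Pi^e$, a nonempty incumbent transmits first, as it must. For $\Pi$, position $0$ is not used.
\item \textbf{Copies.} The scheduler does not see the real points. It generates requests from a copy of each virtual node, to which it feeds the backlog seen at the real poll plus the number of phantoms present. A node is \emph{dropped} for the rest of the phase if one of its requests is not executed in its frame. It is also dropped if its copy asks for more than $B$ polls in a period or receives an impossible observation. The phase ends one frame after the last frame that can hold a request. Its length is $(H+1)TN+O(1)$ as $N\to\infty$.
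\item \textbf{Cleanup.} The nodes are served exhaustively in cyclic order, using position $1$ only. A \emph{sweep} lasts from a poll until the $N$th poll after it. The next epoch starts after the first sweep that lasts at most $\kappa N$ slots.
\end{enumerate}

The virtual nodes are independent, whatever happens in the network. The gradual introduction of $p_m$ in Step~1 prevents an overload at the start of an epoch. The policy is distributed, since every node can run all the copies from the shared seed.

\section{Conclusion and Future Work}
For rates of order $1/N$ and loads bounded away from one, the minimum delay of this polling MAC is determined to first order by a single-node problem, for every number of minislots. With equal rates, SLQ is asymptotically optimal only with one minislot and load at most $\rho_c$.

Our optimality results are asymptotic, and we give no convergence rate in Thm.~\ref{thm:main}(b). The protocol was designed for the proof and has large parameters. The exact optimum for finite $N$, networks in which a few nodes carry a fixed share of the load, and the addition of contention minislots remain open.

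\section{Appendix}
\subsection{Proof of Thm.~\ref{thm:main}(a)}\label{app:lower}
Fix $\pi\in\Pi^\circ$, a horizon $n$ and a node $i$. Write $\lambda=\lambda_i$ and $\mu=\mu_i$, so that $\lambda\le\mu\le\lambda+\lambda^2$. We build a plan of length $\mu n$ that simulates $\pi$ for $n$ slots.

\emph{The simulation.} The plan generates all arrivals itself, except $A_i(t)$ in the slots in which $i$ is not the incumbent. Call these slots \emph{hidden}. The plan's clock advances by $\mu$ in a hidden slot and stands still otherwise. Whenever $\pi$ polls $i$ or lets it transmit, the plan polls in the same position, with position $0$ replaced by $1$. The time of this poll does not depend on the hidden arrivals since the previous one, because $\pi$ has not observed them.

Suppose that the gap contains $v$ hidden slots and that the poll reveals $Y$ new points. The plan throws $Y$ balls uniformly into $v$ boxes, and reports the occupied boxes as the hidden arrivals. These are independent Bernoulli$(\lambda)$ variables, so the simulation has the correct law. If $X$ boxes are occupied, the plan removes the $Y-X$ surplus points at once by extra polls in position $1$.

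Since $X>0$ exactly when $Y>0$, induction gives two facts. After each such step the plan's backlog is at most the simulated one. Also, each poll other than the extra ones occupies only positions that $i$ occupies in the simulated slot. If $\pi\in\Pi^e$ and the plan has packets left, then $i$ is a nonempty incumbent, so the next poll comes at once in position $1$. The plan is then exhaustive.

After slot $n-1$ the plan clears its queue. Let $F_i$ be the number of slots in which $i$ was the incumbent. The plan fills the remaining time $\mu F_i$ with $\lceil\mu F_i\rceil$ gaps of length at most one, clearing after each.

\emph{Its cost.} A gap with $v$ hidden slots that starts with $r$ packets costs the plan $r\mu v+\mu^2v^2/2$. The expected simulated backlog of $i$, summed over those slots, is at least $rv+\lambda v(v+1)/2$. So the plan's expected holding cost is at most
\[
\frac{\mu^2}\lambda\sum_{t<n}\E Q_i(t)+\frac\mu2\,\E F_i .
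\]
The expected number of surplus, closing and filling polls is at most
\[
(\mu-\lambda)n+2+\E Q_i(n-1)+2\mu\,\E F_i .
\]
Charge the plan at prices $\mu\gamma$. Its total cost is at least $\mu n\,\Phi^\circ(\mu\gamma)\ge\mu n\,\Phi^\circ(\lambda\gamma)$. Divide by $\mu n$ and sum over $i$. Each position is occupied at most $n$ times, and $\sum_iF_i=n$. Therefore
\begin{equation}\label{eq:lb}
\sum_i\Phi^\circ(\lambda_i\gamma)\le(1+\lmax)J_n(\pi)+\frac12+|\gamma|+|\gamma|\Big(4\lmax+\frac{2N+\E Q(n-1)}n\Big).
\end{equation}
The mean backlog grows by less than one per slot, and $\E Q(n-1)\le n$. Summing backwards from slot $n-1$ gives
\begin{equation}\label{eq:end}
\E Q(n-1)\le\sqrt{2nJ_n(\pi)}.
\end{equation}
So the last fraction in \eqref{eq:lb} tends to zero, uniformly over policies with bounded $J_n$. Take $\gamma$ to be a maximizer in \eqref{eq:L}. By Lemma~\ref{lem:dual}, $|\gamma|\le2N/(1-\rho)^2$ and $L^\circ\le N/(1-\rho)$. Thus
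\[
(1+\lmax)\liminf_n\inf_\pi J_n(\pi)\ge L^\circ-\frac12-\frac{8N\lmax}{(1-\rho)^2}.
\]
Dividing by $1+\lmax$ loses at most $\lmax L^\circ\le N\lmax/(1-\rho)$. \qed

\subsection{Proof of Thm.~\ref{thm:main}(b)}\label{app:upper}
It suffices to consider a sequence of systems with $N\to\infty$, $\lmax\le b/N$ and $\rho\le\bar\rho$, along which $L^\circ/N$ converges to some $w$. We must show that, along a subsequence, the protocol brings $J/N$ arbitrarily close to $w$ or below it.

\subsubsection{Choice of plans}
Fix $\delta<(1-\bar\rho)/4$, and pass to a subsequence along which $N_m/N\to\omega_m$. For large $N$, the rounded value of Node~$i$ exceeds $N\lambda_i$ by at most $2\delta$. The map $a\mapsto\Phi^\circ(a\gamma)$ is concave and nonnegative, hence subadditive. Rounding therefore raises $\Phi^\circ(N\lambda_i\gamma)$ by at most $\Phi^\circ(2\delta\gamma)$. By \eqref{eq:simple} with $x=\sqrt\delta$, this is $O(\sqrt\delta)$ for bounded $\gamma$. Lemma~\ref{lem:dual} now gives plans $p_m$ and $\eta>0$ with
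\begin{equation}\label{eq:plancost}
\sum_m\omega_mc(p_m)\le w+C_0\sqrt\delta
\end{equation}
and $\sum_m\omega_ma_mu_j(p_m)\le1-4\eta$ for all $j$. Here $C_0$ depends only on $\bar\rho$. Since $u_K\ge1$, we also have $\sum_m\omega_ma_m\le1-4\eta$.

Repeat each $p_m$ as often as fits in time $a_mT$, and clear at the end. This changes $(c,u)$ by $O(1/T)$. So we may fix an integer $T$ such that $p_m$ has length $a_mT$, \eqref{eq:plancost} holds with a larger $C_0$, and for large $N$,
\begin{equation}\label{eq:loads}
\sum_m\frac{N_m}Na_mu_j(p_m)\le1-3\eta,\qquad
\sum_m\frac{N_m}N\,\frac{1+a_m(T+\kappa)}T\le1-3\eta .
\end{equation}
Fix $R\ge2/\eta$. From now on $C$ denotes constants that do not depend on $H,B,\ell$ or $N$, and $C_H$ may also depend on $H$. Terms $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. Call a nonnegative quantity \emph{negligible} if its upper limit is zero when $N\to\infty$, then $\ell\to\infty$, then $B\to\infty$, with $H$ fixed. All expectations below are conditional on the observations made before the epoch, and the bounds are uniform in them.

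\subsubsection{Few nodes depart from their virtual nodes}
Call a node \emph{irregular} if one of the following happens between the start of its period $0$ and the end of the active phase.
\begin{enumerate}[label=(\roman*)]
\item Its virtual node makes more than $B$ polls in a period.
\item Two of its real points fall in the same slot.
\item A real point falls within $(B+1)\ell$ slots after one of the first $B$ virtual polls of a period.
\item It has an arrival in a slot of the active phase in which it is the incumbent.
\end{enumerate}
Each real poll takes place within $(B+1)\ell$ slots after the corresponding virtual poll, and each period ends with a poll. So, by induction, the backlog of a regular node at each real poll equals the number of real points in its virtual queue. Its copy is therefore exact until the node is dropped. Each of its executed requests occupies each position at most as often as the virtual request does.

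Let $\beta_B$ be the largest probability, over the finitely many types of period, of making more than $B$ polls. The expected number of polls is finite, so $B\beta_B\to0$. Event (i) has probability at most $(H+1)\beta_B$. Events (ii) and (iii) have probability $O(1/N)$; for (iii) we use that poll times are stopping times. The incumbent of a slot is determined before that slot's arrivals, so (iv) affects $O(1)$ nodes in expectation. The expected fraction of irregular nodes is thus at most $(H+1)\beta_B+O(1/N)$.

Let $Y_i$ count all real and phantom points of Node~$i$ over the same time range. Then $\E Y_i^4\le C_H$ for large $N$. Let $X$ be the number of slots of the active phase in which an irregular node occupies a position. Each such node accounts for at most $(H+1)B+Y_i$ slots. By Cauchy--Schwarz,
\begin{equation}\label{eq:X}
\E X/N\le C_H\big(B\beta_B+\sqrt{\beta_B}\big)+o(1).
\end{equation}
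So $\E X/N$ is negligible.

\subsubsection{Few nodes are dropped}
Let $Z_j(f)$ be the total occupancy of position $j$ by the requests of the \emph{virtual} nodes assigned to frame $f$, counting only the first $B$ polls of each period. It is a sum of independent terms in $[0,B]$. We claim that for large $\ell$,
\begin{equation}\label{eq:Z}
\E Z_j(f)\le(1-2\eta)\ell,\qquad\text{and hence}\qquad \operatorname{Var}Z_j(f)\le B\ell .
\end{equation}
In increasing order, the times $s_{i,n}$ are at least $T$ apart and follow the cyclic order $\sigma$. So a window of $\ell$ slots contains at most
\[
k_m=(N_m/N)\,\ell/T+M+2
\]
of those that belong to class $m$. Fix one realization of $p_m$ and one of its requests, and translate it to all the periods of class $m$. It is assigned to frame $f$ for at most $k_m$ of them. The same holds for a period in which the queue is only cleared.

At most three consecutive values of $n$ contribute to frame $f$. For these, the probability of running $p_m$ lies in some interval $[q,q+2/R]$. Hence, by \eqref{eq:loads},
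\[
\E Z_j(f)\le\Big(q+\frac2R\Big)\sum_mk_ma_mTu_j(p_m)+(1-q)\sum_mk_m\big(1+a_m(T+\kappa)\big)
\le(1+\eta)(1-3\eta)\ell+C .
\]
This proves \eqref{eq:Z}.

Call a frame \emph{blocked} if one of its requests is not executed, and let $j$ be the position of that request. In every slot of the frame, either a node transmits from a position before $j$, or a node is polled in position $j$. So position $j$ is occupied in all $\ell$ slots. Regular nodes account for at most $Z_j(f)$ of these slots through requests of this frame, and for at most $B$ through a service begun earlier. Therefore
\[
\ell\le Z_j(f)+B+X_f,
\]
where $X_f$ is the part of $X$ that falls in frame $f$. For $\ell\ge2B/\eta$, the inequalities of Chebyshev and Markov give
\[
\PP(f\text{ is blocked})\le\frac{KB}{\eta^2\ell}+\frac{2\,\E X_f}{\eta\ell}.
\]
By \eqref{eq:X}, the average $\bar p$ of these probabilities over the frames of the phase is negligible.

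A regular node can be dropped only in a blocked frame, and frame $f$ drops at most $\sum_jZ_j(f)$ regular nodes. Also $\E Z_j(f)^2\le2\ell^2$, and there are at most $C_HN/\ell$ frames. By Cauchy--Schwarz, the expected number of dropped regular nodes is at most $C_HN\sqrt{\bar p}$.

Call a node \emph{bad} if it is irregular or dropped, and \emph{good} otherwise. The expected fraction of bad nodes is negligible. By Cauchy--Schwarz once more, so is
\[
\chi=\frac1N\sum_i\E\big[Y_i^2\,\mathbf 1\{i\text{ is bad}\}\big].
\]

\subsubsection{Cost of the active phase}
A good node receives at most $(H+1)B$ packets in its periods. Each leaves at most $(B+2)\ell$ slots after it leaves the virtual queue. The expected virtual holding cost is $TNc(p_m)$ in a period that runs $p_m$. It is at most $CN$ in any other period, and the expected number of those is at most $R$. Packets that arrive after $s_{i,H}$ wait at most $TN+O(1)$ slots within the phase. A bad node costs at most $Y_i\le Y_i^2$ per slot. So the expected cost of the active phase is at most
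\begin{equation}\label{eq:active}
HTN\sum_mN_mc(p_m)+CN^2+C_HN^2\chi+O(N).
\end{equation}
Let $Q_0$ be the backlog at the end of the phase. Good nodes hold only packets from the last $TN+O(1)$ slots. Hence $\E Q_0^2\le CN^2+2N^2\chi$ for large $N$.

\subsubsection{Cost of the cleanup}
Condition on $Q_0$, and let $S$ be the length of the cleanup. A sweep wastes at most $N$ slots, and every sweep except the last lasts more than $\kappa N$ slots. So if $S\ge t$, at most $t/\kappa+N$ of the first $t$ slots are wasted. These slots must then contain at least
\[
t-t/\kappa-N-Q_0=\bar\rho t+t/\kappa-N-Q_0
\]
arrivals. For $t\ge2\kappa(N+Q_0)$ this exceeds the mean by at least $t/(2\kappa)$. By the Chernoff bound, $\PP(S\ge t\mid Q_0)\le e^{-t/C}$ for such $t$. The backlog after $t$ slots is at most $Q_0$ plus the arrivals so far. Summing over $t$ and using Cauchy--Schwarz, the expected cost of the cleanup is at most $C(N+Q_0)^2$. Every node is seen empty during the last sweep or as it ends, so the next epoch starts as required.

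\subsubsection{Conclusion}
Every epoch lasts at least $HTN$ slots, so at most $1+n/(HTN)$ epochs start in the first $n$ slots. The bounds above hold for each of them. Hence
\[
\frac JN\le\sum_m\frac{N_m}Nc(p_m)+\frac CH+(\text{a negligible term}).
\]
Choose $\delta$ small and use \eqref{eq:plancost}. Then choose $H$, $B$, $\ell$ and $N$ large, in that order. \qed

\subsection{Proof of Thm.~\ref{thm:explicit}}\label{app:explicit}
Suppose inductively that $0\le G_{j+1}<\theta\le1$. The maximand in \eqref{eq:rec} is strictly concave, with positive derivative at $0$. So $x_j\in(0,\theta]$ is unique, and $G_j>G_{j+1}$. Since $e^{-x}<1-x+x^2/2$ for $x>0$, we also get $G_j<\theta$. All these quantities are therefore continuous in $\theta$, and the left side of \eqref{eq:norm} tends to $0$ as $\theta\to0$.

Now take $\theta=1$. If $K\ge2$, then $x_{K-1}=1$ and $P_jx_j\ge P_j-P_{j+1}$, so $\sum_{j<K}P_jx_j\ge1>\rho$. If $K=1$, then $x_K=\sqrt2$, and the left side is at least $\rho$ exactly when $\rho\le\rho_c$. So a solution exists in both cases.

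Fix a solution. Put $\gamma_j=G_j-G_{j+1}$ for $j<K$, and
\[
\gamma_K=\max_{x\ge0}e^x(\theta x-x^2/2).
\]
This maximum is attained at $x_K$. By construction $\theta(\gamma)=\theta$, and \eqref{eq:theta} is attained at each pair $(j,x_j)$.

Consider the plans that wait for time $x_j$, poll in position $j$, and clear any remaining packets in position $K$. Mix them so that the $j$th is used at rate $f_j$, where
\[
f_j=P_j/\rho\quad(j<K),\qquad f_K=\eps e^{x_K}.
\]
Equation \eqref{eq:norm} says that $\sum_jf_jx_j=1$, so this is a valid mixture. Its occupancies are
\[
u_j=f_j+\sum_{l<j}f_l(1-e^{-x_l})=\frac1\rho\quad(j<K),\qquad u_K=1+f_Ke^{-x_K}=\frac1\rho .
\]
By Prop.~\ref{prop:node}(b), its holding cost $\frac12\sum_jf_jx_j^2$ equals $\Phi(\gamma)-|\gamma|/\rho$. By \eqref{eq:w}, both are equal to $w_K(\rho)$.

Now let $K\ge2$. The plan that waits for time $\rho$, polls in position $1$ and clears the rest in position $K$ is feasible in \eqref{eq:w}. So $w_K\le\rho/2$.

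Finally, let $p$ be any feasible exhaustive plan. Its rate $f$ of visits is at most $K/\rho$. By Jensen's inequality, the visits that find a packet have rate at most $f(1-e^{-1/f})$, which increases with $f$. All other packets are counted by $\nu(p)$. So \eqref{eq:slack} gives
\[
c(p)\ge w_K(\rho)+G_1\Big[1-\frac K\rho\big(1-e^{-\rho/K}\big)\Big].
\]
The last term is positive and does not depend on $p$. \qed

\subsection{Proof of Thm.~\ref{thm:slq}}\label{app:slq}
For $K\ge2$, SLQ belongs to $\Pi^e$ and $w_K<w_K^e$, so SLQ is not asymptotically optimal. Let $K=1$ and $x=x(\rho)$.

\emph{The value of $w_1^e$.} Here $\Phi^e(\gamma)=\gamma+\theta(\gamma)$, where $\theta(\gamma)=\inf_y\{y/2+\gamma e^{-y}/y\}$. The function of $y$ is convex. It is minimized at $y=x$ exactly when $\gamma=\gamma^*:=x^2e^x/(2(1+x))$, and
\[
\theta(\gamma^*)=\frac{x(2+x)}{2(1+x)} .
\]
Since $e^{-x}/x=\eps$, taking $y=x$ shows that $\Phi^e(\gamma)-\gamma/\rho\le x/2$, with equality only at $\gamma^*$. So $w_1^e=x/2$. Note that $\theta(\gamma^*)\le1$ if and only if $x\le\sqrt2$, that is, $\rho\le\rho_c$. In that case Prop.~\ref{prop:node}(b) gives $w_1=x/2$.

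\emph{Leaving a packet behind.} Let $\rho>\rho_c$, so that $\theta:=\theta(\gamma^*)>1$. The maximum in \eqref{eq:w} is attained, and $\Phi\le\Phi^e$. So it suffices to show that $\Phi(\gamma^*)<\gamma^*+\theta$.

Consider the following cycle. Wait for time $x$ and poll. If at least two packets are found, remove all but one, wait for time $y=\theta-1$, and clear. Otherwise end the cycle. Set aside the price $\gamma^*$ of each packet. The first gap has expected cost $\theta x$. The second, which occurs with positive probability, ends with a poll that cannot be empty. It costs
\[
y+y^2/2=\theta y-y^2/2<\theta y .
\]
Repeat the cycle over a long interval and clear at its end. By the renewal reward theorem, this gives a plan whose cost is below $\gamma^*+\theta$.

\emph{The cost of SLQ.} Let $\lambda=\rho/N$. SLQ polls in cyclic order. Let $d_k$ be the number of slots from the $k$th poll to the next. After the first round, the $k$th polled node has age $v_k=d_{k-1}+\dots+d_{k-N+1}$. Given the past, $d_k$ is the busy period of one queue started with $\max\{1,\mathrm{Bin}(v_k,\lambda)\}$ packets. Its mean is $g(v_k)$, where
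\[
g(v)=\frac{\lambda v+(1-\lambda)^v}{1-\lambda},
\]
and its variance is at most $C(1+\lambda v_k)$. We have $(N-1)|g'|\le(N-1)\lambda/(1-\lambda)\le\rho$. So $(N-1)g$ has a unique fixed point $v^*$. As $N\to\infty$, $\lambda v^*$ tends to the root of $y=\rho(y+e^{-y})$, which is $x$.

Write $v_k-v^*$ as the sum of the $N-1$ terms $g(v_l)-g(v^*)$ and $N-1$ martingale differences. With $\Delta_k=\max_{k-N<l<k}\|v_l-v^*\|_2$, this gives
\[
\|v_k-v^*\|_2\le\rho\Delta_k+C\sqrt{N(1+\lambda v^*+\lambda\Delta_k)} .
\]
Hence these norms are bounded in $k$, and their upper limit is $O(\sqrt N)$. The last $N-1$ durations form an irreducible Markov chain, which is therefore positive recurrent. The same bound holds in its steady state.

The polled node incurs expected holding cost $\lambda v_k^2/2+O(1+\lambda^2v_k^2)$ between being seen empty at the ends of its previous and present visits. By the renewal reward theorem,
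\[
J(\mathrm{SLQ})=\frac{\lambda(v^*)^2/2+O(\sqrt N)}{g(v^*)+o(1)}=\frac{Nx^2/(2\rho)}{x/\rho}\,(1+o(1))=\frac{Nx}2\,(1+o(1)).
\]
This completes the proof. \qed

\subsection{Proof of Thm.~\ref{thm:heavy}}\label{app:heavy}
\subsubsection{Part (a), upper bound}
For $K=1$, the constraint in \eqref{eq:w} says that empty polls have rate at most $\eps$. Let $r=\log^*(1/\eps)$, $y_0=12$ and $y_{k+1}=e^{y_k/3}$. By induction $y_k\ge12t_k$.

When $r-k$ packets are left in the queue, wait for time $y_k$ and poll. Then keep polling at the same instant until at most $r$ packets remain. The deficit $k\in\{0,\dots,r\}$ is an irreducible Markov chain. For $k<r$ it rises, by one, only if no packet arrives. For $k>0$ it falls if at least two arrive, which has probability above $1/2$. Balancing the flow between $\{0,\dots,k\}$ and its complement, the stationary law $\psi$ satisfies $\psi_{k+1}\le2e^{-y_k}$.

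Run this rule over a long interval and clear at its end. In the limit,
\[
c\le r+\frac{\sum_k\psi_ky_k^2}{2\sum_k\psi_ky_k}\le r+6+\frac1{12}\sum_{k\ge0}e^{-y_k/3}\le r+7 .
\]
Empty polls occur only at deficit $r$. Their rate is at most $e^{-y_r}\le1/t_r\le\eps$.

\subsubsection{Part (a), lower bound}
Let $m=\log^*(1/\eps)$. We may assume $m\ge3$. Take a feasible plan of length $\tau$, and let
\[
s=1+\tau^{-1}\,\E\sum x^2,
\]
where the sum is over the lengths of all its gaps. For $l\ge0$, let $R_l$ be the rate of gaps that start with at most $l$ packets. Let $R_{-1}\le\eps$ be the rate of empty polls. Put $z_l=\sqrt{s/R_l}$.

The plan starts and ends empty. So for every $l\ge0$, the polls that find at most $l$ packets have rate $R_{l-1}$. By Cauchy--Schwarz, the gaps counted by $R_l$ have mean length at most $z_l$. Such a gap of length $x$ has no arrival with probability $e^{-x}$. Jensen's inequality gives $R_{l-1}\ge R_le^{-z_l}$, and therefore
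\[
z_{l-1}\le z_le^{z_l/2}\le e^{z_l}.
\]
Also $z_{-1}\ge\eps^{-1/2}\ge\ln(1/\eps)>t_{m-2}$. Hence $z_l\ge t_{m-3-l}$ for $0\le l\le m-3$.

The gaps counted by $R_l$ cover a fraction of time at most $\min(1,R_lz_l)\le\sqrt{s/z_l}$. The time average of the number of packets at the start of the current gap is thus at least
\[
m-2-\sqrt s\sum_{k\ge0}t_k^{-1/2}\ \ge\ m-2-2\sqrt s .
\]
It follows that $c\ge m-2-2\sqrt s+(s-1)/2\ge m-9/2$.

\subsubsection{Part (b)}
For $K=1$, we have $w_1^e=x(\rho)/2\sim\frac12\ln(1/\eps)$. Let $K\ge2$, and write $h_k=\ln_k(1/\eps)$. For an exhaustive plan, let $E_j$ and $S_j$ be the rates of visits that begin in position $j$ and find the queue empty and nonempty, respectively. Then $u_j=E_j+1-\sum_{l>j}S_l$. So the constraints in \eqref{eq:w} read
\begin{equation}\label{eq:EF}
E_j\le F_{j+1}:=\eps+\sum_{l>j}S_l,\qquad j=1,\dots,K.
\end{equation}

For the upper bound, put $x_K=h_1$ and $x_j=2h_{K-j+1}$ for $j<K$. Use visits in position $j$ after gaps $x_j$, at rates $f_j$ with $f_{j+1}=f_je^{-x_j}$ and $\sum_jf_jx_j=1$. Then $E_j=E_K+\sum_{l>j}S_l$ and $E_K\le\eps/x_1$. So \eqref{eq:EF} holds for $\rho$ near one. Since $e^{-x_{j-1}}x_j^2\le4$,
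\[
c=\frac12\sum_jf_jx_j^2\le\frac{x_1}2+\frac{2(K-1)}{x_1}=h_K+o(1).
\]

For the lower bound, take a feasible plan with $c\le2h_K$. Visits with a gap longer than $z$ have rate at most $2c/z^2$. Visits in position $j$ with a gap at most $z$ have rate at most $e^zE_j$. If $F_{j+1}<1$, the choice $z=\frac12\ln(1/F_{j+1})$ gives
\[
F_j\le F_{j+1}+\sqrt{F_{j+1}}+\frac{16h_K}{\ln^2(1/F_{j+1})}.
\]
We have $\ln(1/F_{K+1})=h_1$. If $2\le j\le K$ and $\ln(1/F_{j+1})\ge(1-o(1))h_{K-j+1}$, then $F_j=O(h_K/h_{K-j+1}^2)$. Since $\ln h_K=o(h_{K-j+2})$, this gives $\ln(1/F_j)\ge(2-o(1))h_{K-j+2}$. By induction, $\ln(1/F_2)\ge(2-o(1))h_K$.

By \eqref{eq:EF}, empty polls have total rate at most $KF_2$. Move all polls to position $1$ and apply the formula for $w_1^e$, with $KF_2$ in place of $\eps$. We obtain $c\ge x/2$, where $xe^x=1/(KF_2)$. Thus $c\ge(1-o(1))h_K$.

\subsubsection{Part (c)}
Let $\lambda=\rho/N\le1/2$, and assume $J=J(\mathrm{SLQ})<\infty$. In each slot with an empty incumbent, let $y$ be $\lambda$ times the age of the first listed node. Sums below run over such slots among the first $n$. By \eqref{eq:end}, the expected number of transmissions is $\rho n-o(n)$.

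Each of these slots is wasted with conditional probability at least $e^{-2Ky}$. The expected number of packets found by its polls is at most $Ky$. Every other transmitted packet arrived at an incumbent, and there are at most $\lambda n$ of those in expectation. The first listed node has incurred expected holding cost at least $y^2/(2\lambda)$ since it was last seen empty. Therefore
\[
\E\sum e^{-2Ky}\le(1-\rho)n+o(n),\qquad K\,\E\sum y\ge(\rho-\lambda)n-o(n),\qquad \E\sum y^2\le2\lambda nJ_n .
\]
For every $z>0$ and $y\ge0$ we have $y\le y^2/z+ze^{2Kz}e^{-2Ky}$. Hence
\[
\frac{\rho-\lambda}K\le\frac{2\lambda J}z+ze^{2Kz}(1-\rho).
\]
Take $z=\frac1{4K}\ln\frac1{1-\rho}$, so that the last term is $z\sqrt{1-\rho}$. Letting $N\to\infty$ and then $\rho\to1$ gives the claim. \qed

\end{document}
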